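\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\bin}{bin}

\title{On the Time--Memory Trade-off of the Transformer Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a deep Transformer be run efficiently on a machine too small to hold one vector per token, if the machine may reread the prompt and recompute whatever it forgets? We show that it cannot, for any algorithm that uses the embedding and feed-forward blocks as black boxes, and we determine the trade-off. With $N$ tokens, $L$ causal attention layers, and memory for $s$ activation vectors, the worst-case number of calls to these blocks is $s\cdot\Theta(N/s)^L$. This holds for all $s$ between a constant multiple of $L$ and a constant fraction of $N$, when the dimension is $\Omega(L+\log N)$ and the precision is at least logarithmic. The lower bound needs only one head per layer, and it applies to randomized algorithms that encode their memory arbitrarily and output a single bit. Up to a polylogarithmic factor in the memory, it persists for Transformers that tolerate constant noise in every activation.
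\end{abstract}

\section{Introduction}

Running a Transformer \cite{vaswani} on a long prompt takes a great deal of memory. With $N$ tokens and $L$ layers, the usual cache of keys and values holds $\Theta(NL)$ vectors. All of them are determined by the prompt, so any of them can be discarded and computed again; some systems keep a single vector per token \cite{qasim}. In particular, memory for $O(N)$ vectors is enough to predict the next token with no repeated work, by finishing each layer before starting the next. Can one go below one vector per token at a reasonable price?

For a single layer one can. The numerator and denominator of the softmax are sums, which can be accumulated as the tokens go by \cite{milakov,rabe}. This underlies FlashAttention \cite{dao}, whose memory traffic is now well understood \cite{saha}. One can also do so at any depth if the softmax is replaced by linear attention \cite{katharopoulos,slim}. Even a softmax Transformer of constant depth can be evaluated in logarithmic space \cite{merrill}. Peng, Narayanan and Papadimitriou \cite{peng} describe such an evaluation, in which each layer recomputes its inputs on demand, and note that the depth enters the exponent of its running time. It is natural to hope that a better algorithm, perhaps one that uses sampling or sketching, would achieve memory $\sqrt N$ and time $N^{10}$ at every depth.

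The known lower bounds do not exclude this. Haris and Onak \cite{haris} proved that attention requires memory linear in $N$ when each key and value is seen only once. If the input can be reread, however, a two-party communication argument can force only about $N/s$ passes with memory for $s$ vectors, since that many passes can carry the whole input from one party to the other. We know of no earlier bound for Transformers whose exponent grows with the depth.

{\em We prove that the depth must appear in the exponent, and we find the exponent.} An algorithm with memory for $s$ vectors, which has black-box access to the embedding and feed-forward blocks, must call them
\[
s\cdot\Omega(N/s)^{L}
\]
times in the worst case (Theorem \ref{thm:lower}), and $s\cdot O(N/s)^L$ calls always suffice (Theorem \ref{thm:upper}). The hidden constants are absolute. Thus, at fixed depth, memory $s=N^{\alpha}$ costs $\Theta(N^{\alpha+(1-\alpha)L})$ calls. At large depth there is a threshold: a large constant times $N$ vectors permits $(L+1)N$ calls, while a small constant times $N$ vectors forces $2^L$.

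Bounds of this shape are familiar from the pebble game, in which values are stored whole or not at all. The closest is that of Lengauer and Tarjan for stacks of superconcentrators \cite{lengauer}, and we use their insight that the levels of a stack must share the available memory. Cryptographers transfer pebbling bounds to general algorithms by labeling a graph with a random function and arguing by compression \cite{dwork,dziembowski}; see \cite{ren} for stacked expanders and \cite{blocki} for labels combined by exclusive or. We follow this method, but attention raises two difficulties. First, a token receives only a weighted sum of its many predecessors, so an algorithm can store partial sums, which are not the values of any token. We therefore measure memory by the rank of submatrices of the attention matrix, and exhibit a softmax head of logarithmic dimension for which these ranks are large. Second, the causal mask makes early positions cheap. The usual argument gives up about $s$ positions at every layer, and runs out of positions after $N/s$ layers. Our main combinatorial step (Lemma \ref{lem:count}) gives up positions only in proportion to the memory that the algorithm is devoting to the layer in question.

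The hard Transformers of Theorem \ref{thm:lower} read the low-order bits of an average, and one may suspect that the bound is an artifact of numerical sensitivity. Section \ref{sec:robust} shows that it is not. There every head looks up a single bit, the feed-forward maps are $4$-Lipschitz, and constant noise in the activations has no effect on the answer. The exponent is still $L$ (Theorem \ref{thm:robust}).

\section{Preliminary definitions}

\paragraph{Transformer.} The positions are $0,\ldots,N-1$, where $N$ is a power of two. A {\em cell} is a pair $(\ell,i)$ of a level $\ell\in\{0,\ldots,L\}$ and a position, and it has an activation $x_{\ell,i}\in[-1,1]^d$. At level zero, $x_{0,i}=E(i)$, where $E$ reads token $i$ of the prompt and returns its embedding, positional part included. A head of layer $\ell\ge1$, with matrices $Q,K,V$, computes at position $i$ the vector
\begin{equation}\label{eq:head}
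\frac{\sum_{j\le i}w_{ij}\,Vx_{\ell-1,j}}{\sum_{j\le i}w_{ij}},
\qquad w_{ij}=2^{\langle Qx_{\ell-1,i},\,Kx_{\ell-1,j}\rangle}.
\end{equation}
(Using base two only rescales $Q$.) The outputs of the heads are concatenated, and padded if necessary, into a vector $y_{\ell,i}$, which we assume lies in $[-1,1]^d$. Then
\[
x_{\ell,i}=\Phi_\ell(x_{\ell-1,i},y_{\ell,i}).
\]
As in \cite{sanford}, the feed-forward map $\Phi_\ell$ is arbitrary; it includes the residual connection and any normalization. The {\em answer} is the bit that says whether the first coordinate of $x_{L,N-1}$ is at least $1/2$.

\paragraph{Precision.} At precision $p$, the coordinates returned by $E$ and $\Phi_\ell$ are multiples of $2^{-p}$. The matrix entries are multiples of $2^{-p}$ of magnitude at most $2^p$. An execution may replace each $y_{\ell,i}$ by any vector of $[-1,1]^d$ within $2^{-p}$ of it in the maximum norm. An algorithm is correct if it returns the answer of some execution. In our hard instances all executions agree.

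\paragraph{Algorithms with bounded memory.} An algorithm knows the attention matrices, and has black-box access to $E,\Phi_1,\ldots,\Phi_L$. A {\em call} evaluates one of these maps at any argument. An algorithm with $S$ bits of memory and $T$ calls has a state in $\{0,1\}^S$, initially zero. At each time $\tau=1,\ldots,T$ it chooses a call as a function of $\tau$ and the state. It then chooses a new state as a function of $\tau$, the state and the reply. Its output is a function of the last state. These functions need not be efficiently computable, and they may depend on a random string that is not charged to the memory. We call the sequence of calls and replies a {\em run}. Memory for $s$ vectors means $S=sdp$, with $s$ an integer.

\paragraph{Windows.} A {\em window} of width $g$, where $g$ is a power of two, is a set of positions $W=\{tg,\ldots,(t+1)g-1\}$ with $t$ an integer. Its {\em shadow} consists of the positions in $(W+g)\cup(W+2g)$ that are less than $N$. We write $\bin(i)\in\{0,1\}^{\log N}$ for the binary expansion of $i$. Logarithms are to base two.

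\section{The Price of Recomputation}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $c=2^{-17}$, $d\ge\max\{5L,\,2\log N\}$ and $p\ge4\log N+4$. There is a distribution over $L$-layer Transformers with one head per layer such that, for all $L\le s\le cN$, every randomized algorithm with $sdp$ bits of memory and
\[
T<s\,(cN/s)^L
\]
calls is correct with probability at most $\frac12+2^{-dp/10}$.
\end{theorem}

It helps to regard the memory at time $\tau$ as a message from the past of the algorithm to its future. Suppose that after time $\tau$ the algorithm computes many activations of one level, while skipping many of the activations on which they depend. The missing information must then have come from the message. The levels use independent information, so their demands on the message add up. Lemmas \ref{lem:rank} and \ref{lem:memory} make this precise, and Lemma \ref{lem:count} shows that a run whose total demand is always small must be very long.

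\paragraph{The hard Transformers.} Let $q=\lfloor p/2\rfloor$. A {\em label} is an element of $\{0,\ldots,2^q-1\}^{d-\log N}$. There are $2^\kappa$ labels, where
\[
\kappa=q(d-\log N)\ge dp/5\ge4L\log N .
\]
Give every cell an independent uniform label $u_{\ell,i}$. Its activation will be
\[
x_{\ell,i}=(2^{-q}u_{\ell,i},\,\bin(i)),
\]
and for $\ell=0$ this defines $E$. In every layer, $Q$ and $K$ project onto the position coordinates and $V$ projects onto the label coordinates. The weights in \eqref{eq:head} are then the integers
\[
A_{ij}=2^{\langle\bin(i),\bin(j)\rangle}\qquad(j\le i),
\]
and their sum $a_i=\sum_{j\le i}A_{ij}$ is at most $N^2$. The head outputs $2^{-q}P_{\ell,i}/a_i$, where
\[
P_{\ell,i}=\sum_{j\le i}A_{ij}\,u_{\ell-1,j}.
\]
We call the integer vector $P_{\ell,i}$ the {\em password} of the cell.

On input $(x,y)$, the map $\Phi_\ell$ reads a position $i$ by rounding the position coordinates of $x$ to $\{0,1\}$. It reads a {\em guess} by rounding the label coordinates of $2^qa_iy$ to integers. It returns $x_{\ell,i}$ if the guess equals $P_{\ell,i}$, and $(0,\bin(i))$ otherwise. Since $2^{q-p}a_i\le1/4$, every execution produces the intended activations.

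\paragraph{Hits and loads.} A call to $\Phi_\ell$ with position $i$ and the correct guess {\em hits} the cell $(\ell,i)$. The call $E(i)$ always hits $(0,i)$.

Consider a run, a level $\ell\ge1$ and a time $\tau$. Take any time $\tau'\ge\tau$ and any window $W$ such that fewer than half of the cells of $\{\ell-1\}\times W$ are hit during $[\tau,\tau']$. Count the distinct cells $(\ell,i)$, with $i$ in the shadow of $W$, that are hit during $[\tau,\tau']$. The {\em load} $D_\ell(\tau)$ is the maximum of this count over all such $\tau'$ and $W$, and is zero if there are none. The run is {\em $M$-bounded} if
\[
D_L(1)=0\qquad\text{and}\qquad\sum_{\ell=1}^LD_\ell(\tau)\le M\quad\text{for all }\tau .
\]

The first lemma says that half of a window has a large influence on its shadow. After a reduction modulo $3$, it is a standard form of the uncertainty principle for the Walsh--Hadamard transform.

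\begin{lemma}\label{lem:rank}
Let $W$ be a window, let $J\subseteq W$ have $|J|\ge|W|/2$, and let $R$ be a subset of the shadow of $W$. The submatrix $A[R,J]$ has rank at least $|R|/4$ over the rationals.
\end{lemma}

\begin{proof}
Let $g=|W|$. All of $W$ precedes all of $R$, so the mask plays no role. A minor that is nonzero modulo $3$ is nonzero, so it suffices to bound the rank modulo $3$, where $A_{ij}\equiv(-1)^{\langle\bin(i),\bin(j)\rangle}$.

The high-order bits of $j$ are constant on $W$. Hence row $i$ of $A[R,W]$ is, up to sign, row $i\bmod g$ of the $g\times g$ Walsh--Hadamard matrix. That matrix is invertible modulo $3$, since its square is $g$ times the identity. Each residue modulo $g$ occurs at most twice in the shadow, so $A[R,W]$ has $k\ge|R|/2$ independent rows.

Identify $W$ with $\{0,1\}^{\log g}$, and choose a set $B$ of $k$ columns on which these rows form a nonsingular matrix. Replacing $B$ by a translate $B\oplus v$ multiplies each row by a sign, so the columns of $B\oplus v$ are also independent. For uniform $v$, the expected size of $(B\oplus v)\cap J$ is $k|J|/g\ge k/2$. Therefore $J$ contains at least $k/2$ independent columns.
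\end{proof}

\begin{lemma}\label{lem:memory}
The run of a deterministic algorithm with $sdp$ bits of memory, $s\ge1$, and $T\le N^L$ calls is $32s$-bounded, except with probability at most $2^{-dp/10}$.
\end{lemma}

\begin{proof}
Fix a time $\tau$ and a state $\omega$, and consider the run obtained by starting the algorithm at time $\tau$ in state $\omega$. Regard the $\Lambda=(L+1)N$ labels as unknowns. Each label and each password is then a rational linear form in these unknowns. Call a hit on a cell of positive level {\em lucky} if the form of its password is outside the span of the forms of the labels and passwords of the cells hit earlier in this run.

We claim that, for every $r\ge1$,
\begin{equation}\label{eq:lucky}
\Pr[\text{the run from $(\tau,\omega)$ has at least $r$ lucky hits}]\le T^r\,2^{-\kappa r}.
\end{equation}
To see this, we show that in this event all the labels can be decoded from the times of the first $r$ lucky hits and a list of $\Lambda-r$ labels. The decoder replays the run through the $r$th lucky hit. It maintains a space $\mathcal V$ of forms whose values it knows, initially zero, and handles a call at cell $(\ell,i)$ as follows.
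\begin{itemize}
\item If $\ell=0$, the call is a hit.
\item If $\ell\ge1$ and the form $P_{\ell,i}$ is in $\mathcal V$, the decoder compares its value with the guess.
\item If $\ell\ge1$ and the form $P_{\ell,i}$ is not in $\mathcal V$, the call is a hit exactly when its time is one of the $r$ given times. In that case the guess is the value of the form, and the form is added to $\mathcal V$.
\item After any hit, if the form $u_{\ell,i}$ is not in $\mathcal V$, its value is read from the list and the form is added to $\mathcal V$.
\end{itemize}
In every case the decoder knows the reply and can continue. At the end it goes through the cells in a fixed order, reading from the list, and adding to $\mathcal V$, each label whose form is still outside $\mathcal V$. Each lucky hit and each label read raises the dimension by one, and the final dimension is $\Lambda$. So exactly $\Lambda-r$ labels are read. Thus at most $T^r2^{\kappa(\Lambda-r)}$ of the $2^{\kappa\Lambda}$ labelings belong to the event, which proves \eqref{eq:lucky}.

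Next we relate lucky hits to loads. Let $\tau'$ and $W$ attain $D_\ell(\tau)>0$. Let $R$ be the set of positions in the shadow of $W$ that are hit at level $\ell$ during $[\tau,\tau']$, and let $J$ be the set of positions in $W$ that are not hit at level $\ell-1$ during $[\tau,\tau']$. Restrict every form to its coefficients on the unknowns $u_{\ell-1,j}$, $j\in J$. The label of every cell hit during $[\tau,\tau']$ restricts to zero, and so does every password of a level other than $\ell$. Hence, during this interval, the span of the restricted forms can grow only at lucky hits of level $\ell$, and by at most one dimension each time. By time $\tau'$ it contains the rows of $A[R,J]$. Lemma \ref{lem:rank} therefore gives at least $D_\ell(\tau)/4$ lucky hits of level $\ell$. Summing over $\ell$, the total load at time $\tau$ is at most four times the number of lucky hits.

From any time $\tau$ on, the actual run coincides with the run from $(\tau,\omega)$ for some $\omega$. As in \cite{borodin}, we take a union bound over all such pairs. Since $T\le2^{\kappa/4}$ and $sdp\le5s\kappa$, the probability that one of these runs has $8s$ lucky hits is at most
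\[
T\cdot2^{sdp}\cdot T^{8s}2^{-8s\kappa}\le2^{\kappa/4-s\kappa}\le2^{-3\kappa/4}.
\]
The run from time $1$ and the zero state has a lucky hit with probability at most $T2^{-\kappa}\le2^{-3\kappa/4}$. Outside these two events the actual run is $32s$-bounded. Finally, $2\cdot2^{-3\kappa/4}\le2^{-\kappa/2}\le2^{-dp/10}$.
\end{proof}

The next lemma concerns only the order in which cells are hit. We shall use it again in Section \ref{sec:robust}.

\begin{lemma}\label{lem:count}
Let $\sigma_0=L+2M$, and suppose that $N\ge1024\,\sigma_0$. An $M$-bounded run that hits $(L,N-1)$ makes at least
\[
\frac N{16}\left(\frac N{512\,\sigma_0}\right)^{L-1}
\]
calls to $E$.
\end{lemma}

\begin{proof}
Let $\beta=N/(128\sigma_0)\ge8$. We first smooth the loads across levels, by setting
\[
Z_\ell(\tau)=1+\sum_{j=1}^{\ell}2^{\,j-\ell}D_j(\tau).
\]
At all times, and for $1\le\ell\le L$,
\begin{equation}\label{eq:smooth}
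Z_\ell\ge1+D_\ell,\qquad Z_{\ell-1}\le2Z_\ell,\qquad Z_1+\cdots+Z_L\le\sigma_0 .
\end{equation}
We prove the following statement by induction on $\ell$.

\medskip\noindent{\bf Claim.} {\em Let $[a_0,b_0]$ be a time interval, $W$ a window of width $g$, and $\sigma\ge0$. Suppose that
\begin{enumerate}
\item[(a)] at least half of the cells of $\{\ell\}\times W$ are hit during $[a_0,b_0]$;
\item[(b)] $Z_\ell(a_0)\le g/(2\beta)$;
\item[(c)] $Z_1(\tau)+\cdots+Z_\ell(\tau)\le\sigma$ for all $\tau\in(a_0,b_0]$;
\item[(d)] $\min W\ge64\beta\sigma+2g$.
\end{enumerate}
Then $[a_0,b_0]$ contains at least $(g/2)(\beta/4)^\ell$ calls to $E$.}

\medskip
Condition (b) says that little of the work on $W$ was prepared in advance. Conditions (c) and (d) say that the positions to the left of $W$ far outnumber the memory left for the lower levels. For $\ell=0$ the claim follows from (a), so let $\ell\ge1$.

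\smallskip\noindent{\em Cutting the interval into pieces.} Mark the time at which each cell of $\{\ell\}\times W$ is first hit within $[a_0,b_0]$, and let $n[a,b]$ be the number of marks in $[a,b]$. Starting with $b=b_0$, find the latest $a\in[a_0,b]$ such that
\begin{equation}\label{eq:piece}
n[a,b]\ge\max\{4Z_\ell(a),\ g/(4\beta)\}.
\end{equation}
Declare $[a,b]$ a piece, replace $b$ by $a-1$, and repeat until no such $a$ exists. At that point either no time remains, or \eqref{eq:piece} fails for $a=a_0$. By (b), fewer than $2g/\beta\le g/4$ marks remain. By (a), the pieces contain at least $g/4$ marks in total.

\smallskip\noindent{\em Choosing a window for a piece.} Fix a piece $[a,b]$ with $k$ marks, and note that $k\ge4Z_\ell(a)\ge4$. Let $m$ be the time of its $\lceil k/2\rceil$th mark, so that $m>a$. We shall apply the claim at level $\ell-1$ to the interval $[a,m]$. We define its width $g'$ and its parameter $\sigma'$ in two cases.

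If $\beta k<g/2$, let $g'=g/2$ and $\sigma'=\sigma$. Condition (c) is inherited, and (d) gives
\begin{equation}\label{eq:room}
\min W\ge64\beta\sigma'+4g'.
\end{equation}

If $\beta k\ge g/2$, let $g'$ be the power of two in $[\beta k,2\beta k)$, and let $\sigma'=\sigma-k/8$. For $\tau\in(a,m]$ we have $n[\tau,b]\ge k/2\ge g/(4\beta)$. Since $a$ was the latest time satisfying \eqref{eq:piece}, it follows that $4Z_\ell(\tau)>n[\tau,b]\ge k/2$. Thus $Z_\ell(\tau)>k/8$, and
\[
Z_1(\tau)+\cdots+Z_{\ell-1}(\tau)\le\sigma'\qquad\text{for all }\tau\in(a,m].
\]
This is condition (c), and it also shows that $\sigma'\ge0$. Inequality \eqref{eq:room} holds again, because $64\beta(\sigma-\sigma')=8\beta k\ge4g'$.

In both cases $g'$ is a power of two with $g'\ge\beta k$ and $g'\ge g/2$. Let $W'$ be the window of width $g'$ immediately before the window of width $g'$ that contains $\min W$. By \eqref{eq:room} it exists, and
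\[
\min W'>\min W-2g'\ge64\beta\sigma'+2g',
\]
which is condition (d). Condition (b) follows from \eqref{eq:smooth} and \eqref{eq:piece}:
\[
Z_{\ell-1}(a)\le2Z_\ell(a)\le k/2\le g'/(2\beta).
\]
For condition (a), observe that $W$ lies in the shadow of $W'$. Indeed, it is contained in $W'+g'$ if $g'\ge g$, and it equals $(W'+g')\cup(W'+2g')$ if $g'=g/2$. During $[a,m]$, the number of distinct cells of $\{\ell\}\times W$ that are hit is at least $k/2\ge2Z_\ell(a)>D_\ell(a)$. By the definition of the load, at least half of $\{\ell-1\}\times W'$ must be hit during $[a,m]$.

\smallskip\noindent{\em Adding up.} By induction, a piece with $k$ marks contains at least $(\beta k/2)(\beta/4)^{\ell-1}$ calls to $E$. The pieces are disjoint and have at least $g/4$ marks in total, so they contain at least $(g/2)(\beta/4)^\ell$ such calls. This proves the claim.

\medskip
Apply the claim to $[1,T]$, with $\ell=L-1$, $\sigma=\sigma_0$, and the window $W=\{3N/4,\ldots,7N/8-1\}$ of width $g=N/8$. The shadow of $W$ contains $N-1$, the cell $(L,N-1)$ is hit, and $D_L(1)=0$; this gives (a). Conditions (b) and (c) follow from \eqref{eq:smooth} and $Z_0=1$, since $g/(2\beta)=8\sigma_0$. Condition (d) holds with equality. The conclusion of the claim is the stated bound.
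\end{proof}

The three lemmas combine as follows.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By averaging over the random string, we may assume that the algorithm is deterministic. We have $T\le N^L$, so Lemma \ref{lem:memory} applies. With $M=32s$ we have $\sigma_0\le65s\le N/1024$. By Lemma \ref{lem:count}, a $32s$-bounded run that hits $(L,N-1)$ has length at least
\[
\frac N{16}\left(\frac N{512\cdot65\,s}\right)^{L-1}\ge s\,(cN/s)^L>T .
\]
Hence this cell is hit with probability at most $2^{-dp/10}$.

The answer is the leading bit of the first coordinate of $u_{L,N-1}$, and this label occurs in no password. If the cell is not hit, flipping that bit leaves the run unchanged and reverses the answer. So the probability that the algorithm is correct without hitting the cell is at most $1/2$.
\end{proof}

\begin{remark}
The difficulty does not lie in remembering the prompt. Set all labels of level zero to $0$, so that the embeddings are known in advance. The passwords of level one are then known too, and $\Phi_1$ takes over the role of $E$. For $L\ge2$, the theorem holds for these Transformers with $L-1$ in the exponent, even though calls to $E$ are unnecessary.
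\end{remark}

\begin{remark}
Each of our feed-forward maps is a table with $N$ entries. The proof also covers maps with no such structure. It uses the replies to wrong guesses only through the fact that they are fixed independently of the labels, so we may draw their label parts uniformly at random. The label returned by $\Phi_\ell$ is then a uniformly random function of the position and the guess. Thus, for this attention head, random feed-forward tables are hard.
\end{remark}

\subsection*{A Matching Algorithm}

Is the base $N/s$ the right one? We use the on-demand recomputation of \cite{peng}, applied to blocks of tokens, together with the running sums of \cite{milakov,rabe}. Each layer can afford a block of only about $s/L$ tokens, which suggests a base of $LN/s$. The causal mask cancels the factor $L$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $p\ge\log(Nd)$ and $CL\le s\le N$, every $L$-layer Transformer can be evaluated by a deterministic algorithm with $sdp$ bits of memory and at most $s\,(CN/s)^L$ calls.
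\end{theorem}

\begin{proof}
Divide the positions into $B=\lceil N/n\rceil$ consecutive blocks of at most $n$ positions each. The procedure $\mathrm{Eval}(\ell,t)$ returns the activations of block $t$ at level $\ell$. For $\ell=0$ it calls $E$. For $\ell\ge1$ it proceeds as follows.
\begin{itemize}
\item It runs $\mathrm{Eval}(\ell-1,t)$ and keeps the result. This supplies the queries, as well as the contribution of block $t$ to the numerators and denominators in \eqref{eq:head}.
\item For each $t'<t$, it runs $\mathrm{Eval}(\ell-1,t')$, adds the contribution of block $t'$ to these sums, and discards that block.
\item It divides, and calls $\Phi_\ell$ once for each position of block $t$.
\end{itemize}
For each position and head, we store the largest score seen so far, and keep both sums normalized by the corresponding weight. Scores have $O(p)$ bits. The normalized sums have coordinates of magnitude at most $N$, and the denominator is at least $1$. There are at most $N$ updates, and none of them amplifies earlier errors. So $O(p)$ bits per coordinate give a final error of at most $2^{-p}$. Repeated evaluations of a block return identical results, and hence all results belong to one execution.

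One level of the recursion needs $O(ndp)$ bits, so $\mathrm{Eval}(L,B)$ needs at most $C_0Lndp$ bits for an absolute constant $C_0\ge1$. Take $n=\lfloor s/(C_0L)\rfloor$. If $C\ge C_0$, then $n\ge1$ and $B\le4C_0LN/s$. The invocations at recursion depth $j$ correspond to the nonincreasing sequences of length $j$ over $\{1,\ldots,B\}$, and each makes at most $n$ calls of its own. The number of calls is therefore at most
\[
n\sum_{j=0}^L\binom{B+j-1}{j}=n\binom{B+L}{L}\le s\left(\frac{e(B+L)}{L}\right)^L\le s\left(\frac{e(4C_0+1)N}{s}\right)^L.\qedhere
\]
\end{proof}

\section{Lookups and Low Precision}\label{sec:robust}

The head used so far averages over the entire prefix, and the feed-forward map resolves that average to within an inverse polynomial in $N$. We now replace averaging by a more familiar use of attention: each head finds the one earlier token that carries a given key, and copies a bit from it. The keys are themselves outputs of the previous layer, so an algorithm does not know which tokens to recompute. In this section we allow the black boxes to accept and return real vectors.

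\begin{theorem}\label{thm:robust}
There are absolute constants $c',C'>0$ such that, for $d\ge C'L\log^3N$, there is a distribution over $L$-layer multi-head Transformers of dimension $d$ with the following properties.
\begin{enumerate}
\item[(i)] The attention matrices have entries in $\{0,1\}$, and each $\Phi_\ell$ is $4$-Lipschitz in the maximum norm.
\item[(ii)] If an adversary perturbs every coordinate of every activation and attention output by up to $1/24$, the feed-forward maps still return the same vectors, which lie in $\{-1,1\}^d$.
\item[(iii)] For $L\le s\le c'N/\log^2N$, every randomized algorithm with $sd$ bits of memory and
\[
T<s\left(\frac{c'N}{s\log^2N}\right)^L
\]
calls is correct with probability at most $\frac12+\frac1N$.
\end{enumerate}
\end{theorem}

\paragraph{The construction.} Let $\nu=32\log N$. Fix codewords $\chi(0),\ldots,\chi(2N-1)\in\{-1,1\}^\nu$ whose pairwise inner products are at most $\nu/2$. They exist because a random pair violates this bound with probability at most $e^{-\nu/8}$. Let $h$ be the largest integer with $\nu+2h(\nu+1)\log N\le d$. Then $h=\Theta(d/\log^2N)$, and $h\ge100L\log N$ if $C'$ is large.

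The heads of a layer are indexed by triples $\eta=(g,o,r)$, where $g\le N/2$ is a power of two, $o\in\{1,2\}$ and $r\in\{1,\ldots,h\}$. For each layer $\ell$ and head $\eta$, we draw the following objects independently:
\begin{itemize}
\item a map $\pi_{\ell,\eta}$ that sends each window $W$ of width $g$ onto $W+og$ by an independent uniformly random bijection;
\item uniform bits $z_{\ell,\eta,i}\in\{-1,1\}$, for $0\le i<2N$.
\end{itemize}
The activation $x_{\ell-1,j}$ consists of $\chi(j)$ and, for each head $\eta$, the key $\chi(\pi_{\ell,\eta}(j))$ and the value $z_{\ell,\eta,\pi_{\ell,\eta}(j)}$. Unused coordinates are $1$. At level $L$ all coordinates are $1$, except that the first coordinate of $x_{L,N-1}$ is an independent uniform sign, which determines the answer.

At position $i$, every head uses the query $\chi(i)$, together with its own keys and values. If $i\ge og$, exactly one position $j$ has $\pi_{\ell,\eta}(j)=i$, and $j<i$. Accordingly, the password of $(\ell,i)$ is now the list of the bits $z_{\ell,\eta,i}$ over the heads with $og\le i$.

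Let $\rho_{\ell,i}(x,y)$ be the larger of two distances in the maximum norm: from the first $\nu$ coordinates of $x$ to $\chi(i)$, and from the coordinates of $y$ belonging to the heads with $og\le i$ to the password. Let $\phi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Set $E(i)=x_{0,i}$ and
\[
\Phi_\ell(x,y)=\sum_{i<N}\phi(\rho_{\ell,i}(x,y))\,x_{\ell,i}.
\]
A call to $\Phi_\ell$ hits $(\ell,i)$ if $\rho_{\ell,i}(x,y)<1/2$. The argument $x$ is consistent with at most one $i$, and on a hit the signs of $y$ spell out the password. A call that hits no cell returns zero. Loads are defined from hits exactly as before.

\begin{lemma}\label{lem:lookup}
Fix a deterministic algorithm with $T\le N^L$ calls, a time $\tau$, a state $\omega$ and an integer $k\ge1$. The run from $(\tau,\omega)$ has $\sum_\ell D_\ell(\tau)\ge k$ with probability at most $2^{-hk/4}$.
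\end{lemma}

\begin{proof}
A {\em certificate} lists $k$ distinct cells of positive level, a time for each, and a window $W_\ell$ for each level that occurs, whose shadow contains the listed positions of that level. It is {\em valid} if each listed cell $(\ell,i)$ is first hit, in this run, at its listed time, and fewer than half of the cells of $\{\ell-1\}\times W_\ell$ have been hit by then. If the total load is at least $k$, some certificate is valid. There are fewer than $2N$ windows, so there are at most $(2LN^2T)^k\le2^{hk/20}$ certificates. It suffices to show that each is valid with probability at most $(3/4)^{hk}$, because $2^{1/20}\cdot\frac34<2^{-1/4}$.

Fix a certificate. The passwords do not involve the maps $\pi$, and no reply involves $\pi_{\ell,\eta}(j)$ until $(\ell-1,j)$ is hit. We may therefore generate the run as follows. For each $\ell$, each $\eta=(g,o,r)$ and each window $W$ of width $g$, draw in advance a uniformly random ordering of $W+og$. When a cell $(\ell-1,j)$ with $j\in W$ is first hit, let $\pi_{\ell,\eta}(j)$ be the next unused entry of that ordering.

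Let $(\ell,i)$ be a listed cell, let $g=|W_\ell|$, and let $o$ be such that $i\in W_\ell+og$. For each of the $h$ heads $\eta=(g,o,r)$, call the bit $z_{\ell,\eta,i}$ {\em exposed} if $i$ is among the first $\lfloor g/2\rfloor$ entries of the ordering for $(\ell,\eta,W_\ell)$, and {\em hidden} otherwise. This classifies $hk$ distinct bits, in a way that depends only on the orderings. Let $X$ be the number of hidden bits.

Condition on the orderings, on the answer, and on all bits other than the hidden ones. We claim that at most one setting of the hidden bits makes the certificate valid. Assuming validity, we can replay the run without knowing these bits. A call at a listed cell misses before its listed time, and at that time the call itself spells out the password. The password of an unlisted cell contains no hidden bit. Finally, a hidden bit of $(\ell,i)$ can appear in a returned activation only once more than half of $\{\ell-1\}\times W_\ell$ has been hit. This is later than the listed time of $(\ell,i)$, so by then the bit is known. The replay recovers every hidden bit, which proves the claim.

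The certificate is thus valid with probability at most $\mathbb E[2^{-X}]$. Any $t$ of the $hk$ classified bits are all exposed with probability at most $2^{-t}$, since the orderings are independent and each exposes a uniformly random subset of at most half of its entries. Expanding a product over the classified bits, we obtain
\[
\mathbb E[2^{-X}]=\mathbb E\prod_{z}\frac{1+\mathbf 1[z\text{ is exposed}]}{2}\le2^{-hk}\sum_{t=0}^{hk}\binom{hk}{t}2^{-t}=(3/4)^{hk}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
The attention matrices are coordinate projections. Each term of $\Phi_\ell$ is $4$-Lipschitz, and the terms have disjoint supports. This gives (i).

We prove (ii) by induction on the level. Perturbations of size $\delta=1/24$ change each score by at most $3\delta\nu$. For a head with $og\le i$, the matching key therefore beats every other key by at least $\nu/2-6\delta\nu=8\log N$. The other positions have total attention weight at most $N^{-7}\le1/64$. After its own perturbation, the output of the head is within $2\delta+3/64<1/4$ of the correct bit. Hence $\rho_{\ell,i}\le1/4$, and $\Phi_\ell$ returns exactly $x_{\ell,i}$.

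For (iii), fix the random string of the algorithm, and let $M=\lceil4sd/h\rceil+2=O(s\log^2N)$. We have $T\le N^L\le2^{h/4}$. By Lemma \ref{lem:lookup} and a union bound over times and states, the total load ever reaches $M$ with probability at most
\[
T\cdot2^{sd}\cdot2^{-hM/4}\le2^{-h/4}.
\]
The same lemma, with $k=1$ and the initial state, shows that $D_L(1)>0$ with probability at most $2^{-h/4}$. So the run is $M$-bounded except with probability at most $2\cdot2^{-h/4}\le1/N$.

Now $\sigma_0=L+2M=O(s\log^2N)$. If $c'$ is small enough, Lemma \ref{lem:count} shows that no $M$-bounded run of length $T$ hits $(L,N-1)$. As in the proof of Theorem \ref{thm:lower}, the probability of being correct without hitting this cell is at most $1/2$.
\end{proof}

\section{Discussion}

We have determined, up to a constant factor in the base, the number of calls needed to evaluate a causal Transformer with less than one vector of memory per token. Blockwise recomputation is optimal in this sense, and neither randomization nor compression improves on it in the worst case. Within the range of our theorems, a number of calls polynomial in $N$ is possible exactly when $s\ge N^{1-O(1/L)}$. Linear attention behaves very differently: its recurrent form makes $(L+1)N$ calls while storing only $O(Ld^2)$ numbers.

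These results have three limitations. The constants are far from optimized, so the bounds describe growth rates and give no useful numerical prediction for present models. The hard Transformers are constructed, and trained models may have structure that an algorithm can exploit. Most importantly, the feed-forward maps are black boxes. This covers any method that reorganizes, samples or compresses the attention computation while running the other blocks as given, but it does not cover methods that inspect their weights. Removing the assumption would require a breakthrough in Complexity Theory. When the maps are given as circuits, evaluating a Transformer is a problem in {\bf P}, so a superpolynomial time bound for small memory would separate {\bf P} from logarithmic space.

Theorem \ref{thm:robust} shows that tolerance to noise is not enough to make a Transformer easy to run in small memory. Its hardness comes from a specific feature: the place where a key is stored can be discovered only by running all the layers below. If instead each token attends to at most $k$ positions that are known in advance, recomputation with memory for $O(L)$ vectors takes $O((k+1)^L)$ calls, whatever the length of the prompt. It would be interesting to find a form of attention between these two, one that retrieves by content and yet keeps the exponent of $N$ independent of the depth.

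\end{document}
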